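# A Short Proof of q-Linear Convergence, with the Sharp Rate, for Robust Principal Component Pursuit on Matrix Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hintermüller and Wu split a data matrix into a low-rank part and a sparse part by alternating a Riemannian dogleg step with a safeguarded thresholding step. Their main theorem asserts local q-linear convergence under a second-order condition. We give a short proof that uses Taylor expansion and the near-monotonicity of a Rayleigh quotient. The printed statement needs two corrections. Its rate, the cosine of the angle between two tangent spaces, can be exceeded when the residual is nonzero, and closeness of a single iterate does not prevent a change of support. We prove the theorem with the sharp rate, under a condition that is also necessary for convergence, and with a weaker restriction on the line-search parameter. Explicit examples show that both corrections are unavoidable.

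**Keywords:** Low-rank matrix, sparse matrix, alternating minimization, Riemannian Newton method, q-linear convergence.

**AMS subject classification:** 15A83, 65K10, 90C30.

## 1 Introduction

Many data matrices, such as those formed from surveillance videos, consist of a low-dimensional pattern, a few large outliers, and noise. *Robust principal component pursuit* (RPCP) is the task of separating the pattern from the outliers. It is often treated by convex relaxation [4, 5]. Hintermüller and Wu [7] keep the rank and cardinality constraints and minimize alternately over the two components.

Their main result, [7, Theorem 3.11], concerns iterates close to a stationary point with positive definite Riemannian Hessian. It makes three assertions:

1. The full Newton step is eventually accepted.
2. The low-rank iterates converge q-linearly at a rate $\kappa_p<1$, where $\kappa_p$ bounds the norm of the product of the two tangent projections.
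3. The error in the optimality condition of the low-rank subproblem tends to zero.

The proof in [7] differentiates an implicitly defined Newton map by means of Christoffel symbols. It also uses a second-order retraction, a global analysis of the line search, and a transversality lemma. We know of no other proof for this algorithm.

Concerning related work, the linearization of nonlinear Gauss–Seidel methods is classical [12, 3], including the case where a block is updated by one Newton step [12, 6]. Rates given by the angle between intersecting manifolds appear in [9]. Oseledets, Rakhuba and Uschmajew [13] show how curvature enters the r-linear rate of alternating least squares. Closest to our setting, Lyu et al. [10] study exact alternating minimization for an $\ell_0$-penalized RPCP model. They obtain r-linear convergence by assuming a contraction condition on the derivative of the truncated singular value decomposition (SVD), and that condition includes the curvature term. Thus neither linearization nor the role of curvature is new here. These results do not, however, cover the safeguards of [7] or give its q-linear estimate in the Frobenius norm.

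In this paper we show directly that the error obeys $E_{k+1}=LE_k+O(\|E_k\|^2)$, where $L$ is self-adjoint and positive semidefinite in a suitable inner product. Its norm $\rho$ is less than one by completing a square, and a Rayleigh quotient transfers this rate to every norm. None of the four tools listed above is needed, and no lemma of [7] is used.

We stress that **the theorem is false exactly as printed**, so what we prove is a corrected statement.

- The sharp rate is $\rho$. It is at most $\kappa_p$ when the residual is zero or small, but it can be larger. If assertion 2 is read as claiming only that *some* admissible $\kappa_p<1$ bounds the rate, we prove it whenever an admissible constant exists. There may be none.
- If "close" refers to all iterates from some index on, we need no further hypothesis. If it refers to one iterate, a jump to a lower objective value must be excluded.

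Section 2 fixes the model and defines $\rho$. Section 3 contains the complete proof. Section 4 shows that $\rho$ is attained and gives the counterexamples.

## 2 Robust principal component pursuit

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the Frobenius inner product and norm on $\mathbb R^{m\times n}$. Let $\bar{\mathcal M}$ be the manifold of matrices of rank $r$, and let $\mathcal N$ be the set of matrices with at most $s$ nonzero entries. For given $Z$ and $\mu\ge0$, the objective is

$$f(A,B)=\tfrac12\|A+B-Z\|^2+\tfrac\mu2\|A\|^2,\qquad (A,B)\in\bar{\mathcal M}\times\mathcal N. \tag{1}$$

The orthogonal projection onto the tangent space $T_A$ of $\bar{\mathcal M}$ at $A$ is $P_AX=X-(I-AA^\dagger)X(I-A^\dagger A)$, where $A^\dagger$ is the pseudoinverse. The Riemannian gradient of $f(\cdot,B)$ is

$$g(A,B)=P_A\big((1+\mu)A+B-Z\big). \tag{2}$$

Its Riemannian Hessian is the map $X\mapsto P_A\,D_Ag(A,B)[X]$ on $T_A$ [1]. The algorithm evaluates it by the standard formula [15]

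$$H(A,B)X=(1+\mu)X+GX^\top(A^\dagger)^\top+(A^\dagger)^\top X^\top G,\qquad G=(\mathrm{id}-P_A)(B-Z). \tag{3}$$

We use (3) for all $X\in\mathbb R^{m\times n}$. Then $H$ is self-adjoint, preserves $T_A$, and equals $(1+\mu)\,\mathrm{id}$ on $T_A^\perp$. Since $HA=(1+\mu)A$ and $A\in T_A$, this extension does not change the smallest eigenvalue. Both $g$ and $H$ are smooth on $\bar{\mathcal M}\times\mathbb R^{m\times n}$.

Throughout, fix $(A^*,B^*)\in\bar{\mathcal M}\times\mathcal N$ such that the support $\Omega$ of $B^*$ has exactly $s$ elements. Write $f_*,G_*,H_*,T,P$ for $f,G,H,T_A,P_A$ at this point. Let $Q$ be the orthogonal projection onto the space $S$ of matrices supported in $\Omega$. We assume the first-order conditions

$$g(A^*,B^*)=0,\qquad B^*=Q(Z-A^*), \tag{4}$$

and positive definiteness of the Riemannian Hessian of $f$ in both variables:

$$\langle X,H_*X\rangle+2\langle X,Y\rangle+\|Y\|^2>0\qquad\text{for all nonzero }(X,Y)\in T\times S. \tag{5}$$

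In [7] positivity is assumed with $\mu$ set to zero. This subtracts $\mu\|X\|^2$ from the left-hand side, so it implies (5).

The form in (5) equals $\langle X,H_*X\rangle-\|QX\|^2+\|Y+QX\|^2$. Hence (5) is equivalent to

$$\lambda:=\lambda_{\min}(H_*)>0\qquad\text{and}\qquad \rho:=\max_{0\ne X\in T}\frac{\|QX\|^2}{\langle X,H_*X\rangle}<1. \tag{6}$$

Finally, put

$$[X,Y]=\langle X,H_*Y\rangle,\qquad |X|=[X,X]^{1/2},\qquad L=H_*^{-1}PQP.$$

We have $[X,LY]=\langle QPX,QPY\rangle$, and the range of $L$ lies in $T$. Therefore $L$ is self-adjoint and positive semidefinite for $[\cdot,\cdot]$, with largest eigenvalue $\rho$.

## 3 Alternating minimization on matrix manifolds

### 3.1 The scheme

We recall Algorithms 3.3 and 3.7 of [7] in the detail needed here. The symbols $\Pi_{\bar{\mathcal M}}$ and $\Pi_{\mathcal N}$ denote nearest points, with ties broken arbitrarily. In particular, $\Pi_{\mathcal N}$ keeps $s$ entries of largest modulus.

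**Algorithm 3.1.** Fix $\delta>0$ and $0<\delta_B\le1/2$. Given $(A^k,B^k)$, let $g^k=g(A^k,B^k)$ and $H^k=H(A^k,B^k)$.

1. If $g^k=0$, set $A^{k+1}=A^k$. Otherwise, if $H^k$ is positive definite, form
$$\Delta_C^k=-\frac{\|g^k\|^2}{\langle g^k,H^kg^k\rangle}\,g^k,\qquad \Delta_N^k=-(H^k)^{-1}g^k.$$
If moreover $\langle\Delta_C^k,\Delta_N^k-\Delta_C^k\rangle\ge0$, try $A^{k+1}=\Pi_{\bar{\mathcal M}}(A^k+\Delta_N^k)$ first, and accept it if
$$f(A^k,B^k)-f(A^{k+1},B^k)\ge\delta\|A^{k+1}-A^k\|^2. \tag{7}$$
In all remaining cases a backtracking search, whose details will not matter, supplies a point satisfying (7).

2. Let $\hat B=\Pi_{\mathcal N}(Z-A^{k+1})$. If $f(A^{k+1},B^k)-f(A^{k+1},\hat B)\ge\delta_B\|\hat B-B^k\|^2$, set $B^{k+1}=\hat B$. Otherwise let $B^{k+1}$ equal $Z-A^{k+1}$ on the support of $B^k$ and zero elsewhere.

Neither step increases $f$. As in the analysis of [7], the optional SVD trial step is omitted and $\Pi_{\bar{\mathcal M}}$ is the exact metric projection.

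For $(A,B)\in\bar{\mathcal M}\times\mathcal N$ we write

$$E=A-A^*,\qquad F=B-B^*,\qquad d=\|E\|+\|F\|,$$

with a subscript $k$ for iterates. All $O$-terms are uniform near $(A^*,B^*)$.

### 3.2 Sparse matrix subproblem

**Lemma 3.2.** *Let $B^+$ result from step 2 applied at $(A,B)$, with $d$ small. Then either*

$$B^+-B^*=-QE,$$

*or $B^+$ vanishes somewhere on $\Omega$ and $f(A,B^+)<f_*$. The second case does not occur if $B^*$ is the only nearest point of $\mathcal N$ to $Z-A^*$.*

*Proof.* Let $\beta$ be the smallest modulus of a nonzero entry of $B^*$. For $d<\beta/2$, both $B$ and $Q(Z-A)=B^*-QE$ have support $\Omega$. So the first case holds if $\hat B$ is rejected or has support $\Omega$.

Otherwise $B^+=\hat B$ vanishes somewhere on $\Omega$, because it has at most $|\Omega|$ nonzero entries. Then $\|B^+-B\|\ge\beta/2$, and $f(A,B^+)\le f(A,B)-\delta_B\beta^2/4<f_*$ for small $d$.

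The final hypothesis says that the entries of $Z-A^*$ on $\Omega$ strictly exceed all others in modulus. This persists for $Z-A$, so $\hat B$ has support $\Omega$. ∎

### 3.3 Low-rank matrix subproblem

We write $\bar{\mathcal M}$ locally as a graph over its tangent space. This is the orthographic parametrization of [2].

**Lemma 3.3.** *Let $d$ be small, let $A'\in\bar{\mathcal M}$ be close to $A$, and put $X=P_A(A'-A)$. With $g=g(A,B)$ and $H=H(A,B)$,*

$$A'=A+X+O(\|X\|^2), \tag{8}$$

$$f(A',B)=f(A,B)+\langle g,X\rangle+\tfrac12\langle X,HX\rangle+O(\|X\|^3), \tag{9}$$

$$g=H_*PE+PF+O(d^2). \tag{10}$$

*Every small $X\in T_A$ arises from such an $A'$.*

*Proof.* In bases of singular vectors, $A=\begin{pmatrix}\Sigma&0\\0&0\end{pmatrix}$, and $T_A$ consists of the matrices with zero $(2,2)$ block. By the Schur complement, a matrix near $A$ has rank $r$ exactly when it equals $A+X+N$ with $X\in T_A$ and

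$$N=\begin{pmatrix}0&0\\0&X_{21}(\Sigma+X_{11})^{-1}X_{12}\end{pmatrix}.$$

As $\Sigma^{-1}$ is uniformly bounded, this gives (8) and the last assertion.

Since $f$ is quadratic,

$$f(A',B)-f(A,B)=\langle g,X\rangle+\langle G,N\rangle+\tfrac{1+\mu}2\|X+N\|^2.$$

Here $\langle G,N\rangle=\langle G,XA^\dagger X\rangle+O(\|X\|^3)$, while (3) gives $\langle X,HX\rangle=(1+\mu)\|X\|^2+2\langle G,XA^\dagger X\rangle$. This proves (9).

Finally, differentiate the identity $g=P_Ag$ at $(A^*,B^*)$, where $g=0$. It shows that the derivative of $g$ there takes values in $T$, and hence equals $(X,Y)\mapsto H_*X+PY$. Now (10) is Taylor's formula in the coordinates $(PE,F)$. ∎

**Lemma 3.4.** *Let $\delta<\lambda/2$ and let $d$ be small. Then step 1 applied at $(A,B)$ returns $A^+=\Pi_{\bar{\mathcal M}}(A+\Delta)$ with $\Delta=-H^{-1}g$, and*

$$A^+-A^*=-H_*^{-1}PF+O(d^2). \tag{11}$$

*Proof.* Since $H=H_*+O(d)$, the operator $H$ is positive definite, and (10) gives

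$$\Delta=-PE-H_*^{-1}PF+O(d^2).$$

By Lemma 3.3, $A+\Delta$ lies within $O(\|\Delta\|^2)$ of $\bar{\mathcal M}$. Its nearest point therefore satisfies $A^+=A+\Delta+O(\|\Delta\|^2)$. Since $E=PE+O(d^2)$ by (8), we obtain (11).

It remains to check acceptance when $g\ne0$. The test $\langle\Delta_C,\Delta_N-\Delta_C\rangle\ge0$ is the Cauchy–Schwarz inequality $\|g\|^4\le\langle g,Hg\rangle\langle g,H^{-1}g\rangle$, as usual for dogleg paths [11]. Inserting $g=-H\Delta$ and $X=\Delta+O(\|\Delta\|^2)$ into (9) gives

$$f(A,B)-f(A^+,B)=\tfrac12\langle\Delta,H\Delta\rangle+O(\|\Delta\|^3)\ge\big(\tfrac\lambda2-O(d)\big)\|A^+-A\|^2.$$

Thus (7) holds for small $d$. ∎

### 3.4 q-linear convergence

The two steps will combine to a contraction in the norm $|\cdot|$. Equivalence of norms alone would then give only r-linear convergence in the Frobenius norm, and the next lemma closes this gap. It is a statement of Poincaré–Perron type (cf. [14]). The proof adapts the familiar convexity argument that the power method increases the Rayleigh quotient (see, e.g., [8]).

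**Lemma 3.5.** *Let $E_k\ne0$ satisfy $|E_{k+1}-LE_k|\le\varepsilon_k|E_k|$ with $\sum\varepsilon_k<\infty$. Put $u_k=E_k/|E_k|$. Then $R_k=[u_k,Lu_k]$ converges to an eigenvalue $\theta$ of $L$, and $\|E_{k+1}\|/\|E_k\|\to\theta$.*

*Proof.* Let $\theta_k=|E_{k+1}|/|E_k|$ and $v_k=u_{k+1}-u_k$. Then

$$|Lu_k-\theta_ku_{k+1}|\le\varepsilon_k,\qquad |v_k|\le2,\qquad 2[u_{k+1},v_k]=|v_k|^2.$$

As $L$ is positive semidefinite,

$$R_{k+1}-R_k\ge2[Lu_k,v_k]\ge\theta_k|v_k|^2-4\varepsilon_k. \tag{12}$$

The bounded sequence $R_k+4\sum_{j<k}\varepsilon_j$ is therefore nondecreasing. So $R_k$ has a limit $\theta$, and $\theta_k|v_k|^2\to0$. Since $\theta_k\le\rho+\varepsilon_k$ is bounded, $\theta_kv_k\to0$, and hence $Lu_k-\theta_ku_k\to0$.

Pairing with $u_k$ gives $\theta_k\to\theta$. Thus $Lu_k-\theta u_k\to0$, so $\theta$ is an eigenvalue and $E_{k+1}=\theta E_k+o(|E_k|)$. This relation yields the limit of the quotient in any norm. ∎

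**Theorem 3.6.** *Assume (4), (5) and $0<\delta<\lambda/2$. There is a neighborhood $\mathcal U$ of $(A^*,B^*)$ in $\bar{\mathcal M}\times\mathcal N$ with the following property. Suppose that Algorithm 3.1 produces an iterate $(A^{k_0},B^{k_0})\in\mathcal U$ and that at least one of these conditions holds:*

- *(a) $(A^k,B^k)\in\mathcal U$ for all $k\ge k_0$;*
- *(b) $f(A^k,B^k)\ge f_*$ for all $k$;*
- *(c) $B^*$ is the only nearest point of $\mathcal N$ to $Z-A^*$.*

*Then:*

*i. For every $k\ge k_0$ the Newton step is accepted, that is, $A^{k+1}=\Pi_{\bar{\mathcal M}}(A^k+\Delta_N^k)$ and (7) holds.*

*ii. $(A^k,B^k)\to(A^*,B^*)$. Either $A^k=A^*$ for all large $k$, or*

$$\lim_{k\to\infty}\frac{\|A^{k+1}-A^*\|}{\|A^k-A^*\|}\quad\text{exists and is at most }\rho<1.$$

*iii. The numbers $\varepsilon_a^k:=\|P_{A^{k+1}}((1+\mu)A^{k+1}+B^k-Z)\|$ tend to zero, and*

$$\langle\Delta,(1+\mu)A^{k+1}+B^k-Z\rangle\ge-\varepsilon_a^k\|\Delta\|\qquad\text{for all }\Delta\in T_{A^{k+1}}.$$

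*Proof.* We may take $k_0=0$ and choose $\mathcal U$ so that the sparse component has support $\Omega$ throughout $\mathcal U$. Each of (a), (b), (c) then excludes the second case of Lemma 3.2. Hence, whenever $d_k$ is small, Lemmas 3.4 and 3.2 show that the Newton step is accepted and that

$$E_{k+1}=-H_*^{-1}PF_k+O(d_k^2),\qquad F_{k+1}=-QE_{k+1}.$$

In particular, $F_1=-QE_1$ and $|E_1|=O(d_0)$. If $F_k=-QE_k$, then $E_k=PE_k+O(|E_k|^2)$ turns the first relation into

$$E_{k+1}=LE_k+O(|E_k|^2). \tag{13}$$

So there is $\eta>0$ such that $F_k=-QE_k$ and $|E_k|\le\eta$ together imply $F_{k+1}=-QE_{k+1}$ and $|E_{k+1}|\le\frac{1+\rho}2|E_k|$. Shrink $\mathcal U$ so that $|E_1|\le\eta$. Induction gives (i), the recursion (13) for all $k\ge1$, and geometric decay of $E_k$ and $F_k$.

If $E_k=0$ for some $k\ge1$, all later errors vanish. Otherwise Lemma 3.5 applies with $\varepsilon_k=O(|E_k|)$, which proves (ii).

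Finally, $\varepsilon_a^k=\|g(A^{k+1},B^k)\|\to0$ by continuity and (4). The inequality in (iii) is the Cauchy–Schwarz inequality. ∎

Because $f(A^k,B^k)$ is nonincreasing, condition (b) holds whenever $(A^*,B^*)$ is an accumulation point of the iterates. It is therefore necessary for (ii) as well as sufficient. We also note that [7] requires $\delta<\lambda/4$.

We end this section by recovering the rate of [7]. Let $\kappa=\|PQ\|_{\rm op}=\|QP\|_{\rm op}$. The constants $\kappa_p$ admitted in [7] are those with $\kappa\le\kappa_p<1$. Write $\|G_*\|_2$ for the spectral norm of the residual $G_*=(1+\mu)A^*+B^*-Z$, and $\sigma_r$ for the smallest positive singular value of $A^*$.

**Corollary 3.7.** *In Theorem 3.6 the following hold.*

*i. If $\kappa<1$, the admissible constant $\kappa_p=\max(\kappa,\rho)$ bounds the rate.*

*ii. If $\|G_*\|_2\le(1+\mu-\kappa)\sigma_r$, then $\rho\le\kappa$, so every admissible constant bounds the rate.*

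*iii. If $G_*=0$, then $\rho=\kappa^2/(1+\mu)$.*

*Proof.* Part (i) follows from $\rho<1$, and (iii) from $H_*=(1+\mu)\,\mathrm{id}$. In the block notation of Lemma 3.3,

$$2|\langle G_*,X(A^*)^\dagger X\rangle|\le2\|G_*\|_2\|X_{21}\|\|X_{12}\|/\sigma_r\le\|G_*\|_2\|X\|^2/\sigma_r.$$

Consequently,

$$\lambda\ge1+\mu-\|G_*\|_2/\sigma_r. \tag{14}$$

In case (ii) this gives $\lambda\ge\kappa$, and (6) yields $\rho\le\kappa^2/\lambda\le\kappa$. ∎

## 4 Sharpness and counterexamples

This section is not needed for the proof above. It shows that our departures from the printed statement are forced.

### 4.1 The rate is attained

**Proposition 4.1.** *Assume the hypotheses of Theorem 3.6 with (c), and let $\rho>0$. There are starting points arbitrarily close to $(A^*,B^*)$ for which the limit in (ii) equals $\rho$.*

*Proof.* Choose $X\in T$ with $LX=\rho X$ and $|X|=1$. For small $t>0$, Lemma 3.3 provides $A^0\in\bar{\mathcal M}$ with $E_0=tX+O(t^2)$. Put $B^0=Q(Z-A^0)$. Then (13) holds from $k=0$ on, and in the notation of Lemma 3.5 we have $R_0=\rho-O(t)$ and $\sum\varepsilon_k=O(t)$.

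If $E_0,\dots,E_k$ are nonzero, summing (12) gives $R_k\ge\rho-O(t)$, uniformly in $k$. Hence $|E_{k+1}|/|E_k|\ge R_k-\varepsilon_k>0$. By induction no error vanishes, and the limit $\theta$ is an eigenvalue of $L$ within $O(t)$ of $\rho$. For small $t$ it must equal $\rho$. ∎

Under (c), a given $\kappa_p$ therefore bounds the rate for all nearby starting points **if and only if** $\kappa_p\ge\rho$. Theorem 3.6 thus contains every such instance in which the bound of [7] is true.

### 4.2 Three examples

In each example $r=1$, the vectors $e_i$ are the coordinate vectors, and $\delta$ is any number in $(0,\lambda/4)$. Bordering all matrices with zeros gives examples with $r\ll n$ and $s\ll mn$.

**Example 4.2 (the angle does not bound the rate).** Let $m=n=3$, $s=1$ and $\mu=0$. With $u=(e_1+e_2)/\sqrt2$ and $w=(e_1-e_2)/\sqrt2$, set

$$A^*=uu^\top,\qquad B^*=e_1e_1^\top,\qquad G_*=\tfrac12(we_3^\top+e_3w^\top),\qquad Z=A^*+B^*-G_*.$$

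Since $G_*\perp T$ and $(G_*)_{11}=0$, condition (4) holds. All entries of $G_*$ have modulus below $1$, so (c) holds. By (14), $\lambda\ge1/2$.

For $X_1=uw^\top+wu^\top$ and $X_2=ue_3^\top+e_3u^\top$, formula (3) gives

$$H_*A^*=A^*,\qquad H_*X_1=X_1+\tfrac12X_2,\qquad H_*X_2=X_2+\tfrac12X_1.$$

Let $p=P(e_1e_1^\top)=\frac12(A^*+X_1)$. Then $\|QX\|=|\langle p,X\rangle|$ on $T$, and $H_*^{-1}p=\frac12A^*+\frac23X_1-\frac13X_2$. Therefore

$$\kappa=\|p\|=\frac{\sqrt3}2\approx0.866,\qquad \rho=\langle p,H_*^{-1}p\rangle=\frac{11}{12}\approx0.917.$$

By (6), all hypotheses of [7, Theorem 3.11] hold, and $\kappa_p=\sqrt3/2$ is admissible. Yet Proposition 4.1 gives sequences converging to $(A^*,B^*)$ at the rate $11/12$.

By continuity, the failure persists for small $\mu>0$ if we add $\mu ww^\top$ to $G_*$ and take $Z=(1+\mu)A^*+B^*-G_*$, which preserves (4). The discrepancy arises where the proof in [7] identifies $D_Ag(A^*,B^*)$ with $(1+\mu)\,\mathrm{id}$. That step drops the two terms of (3) containing $G$.

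**Example 4.3 (no admissible constant exists).** Let $m=n=2$, $s=2$ and $0<\mu<1$. With $u,w\in\mathbb R^2$ defined as above, set

$$A^*=uu^\top,\qquad B^*=e_1e_2^\top+e_2e_1^\top,\qquad Z=A^*+B^*+\mu I.$$

Then $G_*=-\mu ww^\top$, and (4) and (c) hold. In the orthogonal basis $A^*$, $uw^\top+wu^\top$, $uw^\top-wu^\top$ of $T$,

$$H_*=\operatorname{diag}(1+\mu,\,1,\,1+2\mu),\qquad PQP=\operatorname{diag}(\tfrac12,\,0,\,1).$$

Thus $H_*-\mu\,\mathrm{id}-PQP=\operatorname{diag}(\frac12,1-\mu,\mu)$ is positive definite on $T$, which is the second-order hypothesis of [7]. Nevertheless $\kappa=1$, contrary to [7, Lemma 3.10(ii)–(iii)]. Theorem 3.6 still applies and gives the rate $\rho=1/(1+2\mu)$.

**Example 4.4 (one close iterate is not enough).** Let $\mu=0$, $s=1$ and $\delta_B<3/10$, and set

$$Z=\operatorname{diag}(3,1,2),\qquad A^*=3e_1e_1^\top,\qquad B^*=e_2e_2^\top.$$

Condition (4) holds, $QP=0$, and $\lambda\ge1/3$ by (14). Hence (5) holds too.

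Start from any point sufficiently near $(A^*,B^*)$. By Lemma 3.4, $A^1$ is near $A^*$, so $\hat B$ is near $2e_3e_3^\top$. This candidate lowers $f$ by about $3/2$, while $\|\hat B-B^0\|^2$ is about $5$, so it is accepted. The objective falls to about $1/2<f_*=2$, and the iterates cannot converge to $(A^*,B^*)$.

## References

[1] P.-A. Absil, R. Mahony, and R. Sepulchre, *Optimization Algorithms on Matrix Manifolds*, Princeton University Press, 2008.

[2] P.-A. Absil and J. Malick, *Projection-like retractions on matrix manifolds*, SIAM J. Optim., 22 (2012), pp. 135–158.

[3] J. C. Bezdek, R. J. Hathaway, R. E. Howard, C. A. Wilson, and M. P. Windham, *Local convergence analysis of a grouped variable version of coordinate descent*, J. Optim. Theory Appl., 54 (1987), pp. 471–477.

[4] E. J. Candès, X. Li, Y. Ma, and J. Wright, *Robust principal component analysis?*, J. ACM, 58 (2011), pp. 1–37.

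[5] V. Chandrasekaran, S. Sanghavi, P. A. Parrilo, and A. S. Willsky, *Rank-sparsity incoherence for matrix decomposition*, SIAM J. Optim., 21 (2011), pp. 572–596.

[6] R. J. Hathaway and J. C. Bezdek, *Grouped coordinate minimization using Newton's method for inexact minimization in one vector coordinate*, J. Optim. Theory Appl., 71 (1991), pp. 503–516.

[7] M. Hintermüller and T. Wu, *Robust principal component pursuit via inexact alternating minimization on matrix manifolds*, J. Math. Imaging Vision, 51 (2015), pp. 361–377. Statements and numbering are cited from the preprint version.

[8] M. Journée, Y. Nesterov, P. Richtárik, and R. Sepulchre, *Generalized power method for sparse principal component analysis*, J. Mach. Learn. Res., 11 (2010), pp. 517–553.

[9] A. S. Lewis and J. Malick, *Alternating projections on manifolds*, Math. Oper. Res., 33 (2008), pp. 216–234.

[10] Z.-K. Lyu, X. Liu, Q.-Y. Shu, L. Wang, and W. Zhang, *Robust principal component analysis via $\ell_0$ alternating minimization*, arXiv:2610.41492, 2026.

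[11] J. Nocedal and S. Wright, *Numerical Optimization*, 2nd ed., Springer, 2006.

[12] J. M. Ortega and W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, 1970.

[13] I. V. Oseledets, M. V. Rakhuba, and A. Uschmajew, *Alternating least squares as moving subspace correction*, SIAM J. Numer. Anal., 56 (2018), pp. 3459–3479.

[14] M. Pituk, *More on Poincaré's and Perron's theorems for difference equations*, J. Difference Equ. Appl., 8 (2002), pp. 201–216.

[15] B. Vandereycken, *Low-rank matrix completion by Riemannian optimization*, SIAM J. Optim., 23 (2013), pp. 1214–1236.
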